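\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mainthm}[thm]{Main theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\calF}{\mathcal F}
\newcommand{\calT}{\mathcal T}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\smplx}{\lambda_{\mathrm{smplx}}}

\title{Universal Blow-ups for Polynomials with $n$ Terms\\ and Exact Real Log Canonical Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real log canonical threshold (RLCT) governs the Bayesian generalization error. Hirose bounded the RLCT of a sum-of-products (sop) polynomial from above by a linear programming problem in its exponents, and proved that the bound is exact for non-negative binomials. This paper obtains the exact value for every number of terms. The result has three parts.

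The first part is a blow-up algorithm whose only input is the number $n$ of terms. It treats all exponents simultaneously and returns a finite list of linear programming problems, each equipped with a semialgebraic test.

The second part is the formula. For every real polynomial with $n$ terms, of any degree and in any number of variables, the inverse of the RLCT is the largest optimal value among the problems whose test the polynomial passes. The dimensions of the optimal sets give the multiplicity. No nondegeneracy is assumed. Any list with this property has length at least exponential in $n$.

The third part is an explicit converse of Hirose's bound $\lambda\le\smplx$. Every non-negative sop polynomial satisfies $1/\lambda\le\max\{1/\smplx,\,2\lfloor n/4\rfloor\}$. Thus the bound is exact for three terms. For four terms we find all exceptions and their RLCTs.
\end{abstract}

\tableofcontents

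\section{Introduction}

The RLCT of a polynomial can be read from a resolution of its singularities. However, the resolution must be rebuilt whenever an exponent changes, and its size grows with the degree. For non-negative binomials, Hirose \cite{Hirose} gave an answer free of this dependence: one linear programming problem (LPP) yields the RLCT for all degrees and all numbers of variables. With more terms the same LPP gives only an upper bound, because the terms may cancel. This paper shows that finitely many LPPs always suffice, and that they can be fixed once the number of terms is known.

This section recalls the RLCT, reviews earlier results, and explains what is added to them.

\subsection{Bayesian learning theory}

Throughout the paper,
\begin{equation}\label{eq:f}
f(w)=\sum_{j=1}^n c_jw^{a_j},\qquad c_j\in\RR^*=\RR\setminus\{0\},\quad a_j\in\NN_0^d,
\end{equation}
is a nonconstant polynomial, and $A=[a_1\ \cdots\ a_n]$ is its $d\times n$ exponent matrix. Repeated exponents are allowed, so polynomials with fewer than $n$ terms are included. The weight is $g(w)=\prod_i w_i^{s_i-1}$ with $s\in\RR^d_{>0}$. For a compact set $W$ and $\sigma\ge0$, put
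\[
Z(\sigma)=\int_W|f(w)|^{-\sigma}|g(w)|\,dw .
\]
The \textbf{RLCT} is $\lambda=\sup\{\sigma\mid Z(\sigma)<\infty\}$. When it is finite, the \textbf{multiplicity} $m$ is determined by $Z(\sigma)\asymp(\lambda-\sigma)^{-m}$ as $\sigma\uparrow\lambda$. For a cube $W$, the numbers $-\lambda$ and $m$ are the largest pole of the zeta function $Z(-z)$ and its order. Unless stated otherwise, $W$ contains a sufficiently large cube centered at the origin. We set $1/\infty=0$.

Suppose that the mean error function of a realizable statistical model is comparable to $|f|$ and that its prior is comparable to $|g|$. Under the conditions of \cite{Watanabe}, the expected generalization error is then asymptotic to $\lambda$ divided by the sample size, and $m$ determines the $\log\log$ term of the free energy.

\subsection{previous studies}

\subsubsection{simplex upper bound}

The polynomial \eqref{eq:f} is a \textbf{sop polynomial} if the $a_j$ are distinct and every $c_j$ is $1$. Define
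\begin{equation}\label{eq:smplx}
\frac1{\smplx}=\max\Bigl\{\min_j\,a_j\cdot v\Bigm| v\ge0,\ s\cdot v=1\Bigr\}.
\end{equation}

\begin{thm}[\cite{Hirose}]\label{thm:hirose}
A non-negative sop polynomial satisfies $\lambda\le\smplx$, with equality if $n=2$.
\end{thm}

Hirose notes that the inequality holds for arbitrary coefficients. The algorithm of \cite{Hirose} blows up coordinate subspaces. For $n\ge3$ it guarantees normal crossing only near the origin of each chart, so it can miss the zeros that determine $\lambda$.

\subsubsection{results on exact values}

For $g=1$, the number $1/\smplx$ is the Newton distance. The Newton polyhedron determines the RLCT under nondegeneracy conditions, by work of Varchenko \cite{Varchenko}, Lin \cite{Lin} and Jaudon \cite{Jaudon}. Greenblatt \cite{Greenblatt} allows the face polynomials to have zeros of order up to the Newton distance, and gives inequalities beyond that range. In two variables there is an exact algorithm \cite{STT}. Over the complex numbers, Shibuta and Takagi \cite{ST} compute the thresholds of certain binomial ideals by linear programming, and Blanco and Encinas \cite{BE} give a procedure for binomial ideals in general.

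\subsubsection{novelty and utility of this study}

The exact results above restrict the degeneracy, the dimension, or the generators. Main theorem \ref{main:rlct} has none of these restrictions. It extends the equality in Theorem \ref{thm:hirose} to every $n$ and all real coefficients, and it also gives the multiplicity. It is a finiteness theorem in the spirit of Khovanskii's fewnomial theory \cite{Khovanskii}: the amount of data needed depends on the number of terms alone.

The method regards the exponents as continuous parameters of a foliation, a device also used in the study of intersections with subtori \cite{Zilber}. The blow-ups come from the foliated principalization theorem of Abramovich, Belotto da Silva, Temkin and W{\l}odarczyk \cite{ABTW}, which we use as it stands. The main new step is to determine exactly which orders of vanishing a single leaf realizes on the blown-up space (Proposition \ref{prp:orders}). This turns the zeta function into a finite sum of integrals over cones.

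\section{Proposed algorithm and main theorem}

Products and exponentials of vectors are taken componentwise. To $f$ we attach
\[
L_f=\{(c_1w^{a_1},\dots,c_nw^{a_n})\mid w\in(\RR^*)^d\},\qquad V_f=A^\top\RR^d\subset\RR^n .
\]
The set $L_f$ is a finite union of sets $te^{V_f}$. It is semialgebraic and closed in $(\RR^*)^n$.

\begin{dfn}[template]
A \textbf{template} $T=(S,B,\kappa,N)$ consists of a matrix $B\in\NN_0^{n\times k}$ and vectors $\kappa,N\in\NN_0^k$, for some $k\ge0$, together with a set $S$. The elements of $S$ are pairs $(t,V)$ of a point of $(\RR^*)^n$ and a linear subspace of $\RR^n$, and $S$ is semialgebraic over $\QQ$. The template is \textbf{active} for $f$ if $(t,V_f)\in S$ for some $t\in L_f$. Its LPP is
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}:\quad&N\cdot x\\
\text{subject to}:\quad&A^\top v=Bx,\qquad s\cdot v+\kappa\cdot x\le1,\qquad v\in\RR^d_{\ge0},\ x\in\RR^k_{\ge0}.
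\end{aligned}
\end{equation}
We write $\beta_T$ for the optimal value and $\delta_T$ for the dimension of the set of optimal solutions.
\end{dfn}

The problem \eqref{eq:smplx} is the case $B=[1_n\ I_n]$, $\kappa=0$, $N=(1,0,\dots,0)$.

Next we define the space to be blown up. Let $J\subset\{1,\dots,n\}$ have $r\ge1$ elements. Let $X_J$ be the affine space of dimension $D=n+r(n-r)$ with coordinates $t_1,\dots,t_n$ and $P=(P_{ij})_{i\in J,j\notin J}$. For $i\in J$ put
\[
\nu_i=\mathbf e_i+\sum_{j\notin J}P_{ij}\mathbf e_j,\qquad
\theta_i=t_i\partial_{t_i}+\sum_{j\notin J}P_{ij}t_j\partial_{t_j},
\]
and let $V(P)$ be the span of the $\nu_i$. The fields $\theta_i$ commute, and their real leaves with $t\in(\RR^*)^n$ are the sets $te^{V(P)}\times\{P\}$. Every nonzero subspace of $\RR^n$ equals $V(P)$ for some $J$ and some $P$ with $|P_{ij}|\le1$. To see this, choose a maximal minor of largest absolute value in a basis matrix and apply Cramer's rule.

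Put $h=t_1+\dots+t_n$, $\Delta=\{t_1\cdots t_nh=0\}$ and $K_a=[-a,a]^D$.

\begin{dfn}[chart and atlas]\label{dfn:chart}
Let $U=(-3,3)^D$ have coordinates $q=(y,z)\in\RR^k\times\RR^{D-k}$, and put $E=\{y_1\cdots y_k=0\}$. We read a map $U\to\RR^D$ as a vector field in the frame $(y_l\partial_{y_l},\partial_{z_l})$. A \textbf{chart} consists of $B\in\NN_0^{n\times k}$ with rows $B_j$, vectors $\kappa,N\in\NN_0^k$, and semialgebraic $C^2$ maps
\[
\pi:U\to X_J(\RR),\quad u_0,\dots,u_n,u_*:U\to\RR^*,\quad \xi_i:U\to\RR^D\ (i\in J),\quad G:U\to\RR^{J\times J}
\]
with the following properties.
\begin{enumerate}
\item The map $\pi$ is a local diffeomorphism on $U\setminus E$.
\item At every $q\in U$, including the points of $E$, the $\xi_i(q)$ span an $r$-dimensional subspace $\calF_q\subset\RR^D$. Moreover $d\pi(\xi_i)=\sum_{j\in J}G_{ij}\theta_j$.
\item The terms, their sum and the Jacobian along the leaves are normal crossings:
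\[
t_j\circ\pi=u_jy^{B_j},\qquad h\circ\pi=u_0y^N,\qquad\det G=u_*y^\kappa .
\]
\end{enumerate}
An \textbf{atlas} of $X_J$ is a finite set of charts such that the sets $\pi(K_1\setminus E)$ cover $K_1\setminus\Delta$.
\end{dfn}

For $I\subset\{1,\dots,k\}$ we regard $\RR^I$ as a coordinate subspace of $\RR^k$, with $\RR^\varnothing_{>0}=\{0\}$. For $p\in U$ put $I(p)=\{l\mid y_l(p)=0\}$, and let $P(p)$ be the $P$-component of $\pi(p)$. We call $p$ \textbf{accessible} if $(x,0)\in\calF_p$ for some $x\in\RR^{I(p)}_{>0}$. A \textbf{leading vector} at $p$ is a vector $\hat y\in(\RR^*)^k$ with $\hat y_l=y_l(p)$ for $l\notin I(p)$. For such a vector put
\[
\hat t(p,\hat y)=\bigl(u_j(p)\hat y^{B_j}\bigr)_{j=1}^n .
\]

\begin{alg}[\textbf{universal blow-up}]\label{alg}
The input is $n$.
\begin{enumerate}
\item For each nonempty $J$, find an atlas of $X_J$ as in Section \ref{sec:alg}.
\item For each chart and each $I\subset\{1,\dots,k\}$, form a template $T_I$ as follows. Restrict $B,\kappa,N$ to the columns or entries indexed by $I$. Let $S$ consist of all pairs
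\[
\bigl(\rho\,\hat t(p,\hat y),\ V(P(p))\bigr),
\]
where $\rho>0$, the point $p\in K_1$ is accessible with $I(p)=I$, and $\hat y$ is a leading vector at $p$.
\item Return the list $\calT_n$ of all these templates.
\end{enumerate}
\end{alg}

\begin{mainthm}[the property of the proposed algorithm]\label{main:alg}
Each $X_J$ has an atlas, arising from a finite sequence of weighted blow-ups. Algorithm \ref{alg} halts for every $n$.
\end{mainthm}

\begin{mainthm}[RLCT of a polynomial with $n$ terms]\label{main:rlct}
For every $d$, every polynomial \eqref{eq:f} and every $s\in\RR^d_{>0}$, the LPP of each active template in $\calT_n$ has a bounded feasible set, and
\begin{equation}\label{eq:main}
\frac1\lambda=\max\{\beta_T\mid T\in\calT_n\text{ is active for }f\}.
\end{equation}
If $\lambda<\infty$, then
\[
m=1+\max\{\delta_T\mid T\in\calT_n\text{ is active for }f,\ \beta_T=1/\lambda\}.
\]
For $W=[-\varepsilon,\varepsilon]^d$ with $\varepsilon$ sufficiently small, the same formulas hold over those active templates whose LPP has a feasible point with $v\in\RR^d_{>0}$.
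\end{mainthm}

\begin{mainthm}[RLCT of a sop polynomial]\label{main:sop}
Every non-negative sop polynomial with $n$ terms satisfies
\[
\frac1{\smplx}\le\frac1\lambda\le\max\left\{\frac1{\smplx},\ 2\left\lfloor\frac n4\right\rfloor\right\}.
\]
In particular, $\lambda=\smplx$ if $n\le3$ or if $\smplx\le2/n$.
\end{mainthm}

\section{Proof of main theorem}

We first construct the atlas, then treat general polynomials, and finally sop polynomials. The last case is independent of the first two.

\subsection{blow-up algorithm}\label{sec:alg}

\begin{thm}[{\cite[Theorem 1.2.1 (1)--(3)]{ABTW}}]\label{thm:abtw}
Let $X$ be a smooth irreducible variety over a field of characteristic zero, and $E_X$ a simple normal crossing divisor. Let $\calF$ be a logarithmically smooth foliation, that is, an involutive subbundle of $T_X(-\log E_X)$. Let $\mathcal I$ be a nonzero coherent ideal. There is a finite sequence $X'\to X$ of stack-theoretic weighted blow-ups, with centers over the zero set of $\mathcal I$, such that:
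\begin{enumerate}
\item the union $E'$ of the preimage of $E_X$ and the exceptional divisors has simple normal crossings;
\item $\mathcal I\mathcal O_{X'}$ is locally generated by a monomial in the equations of $E'$;
\item the transform $\calF'$ of $\calF$, which equals $\calF$ off the exceptional divisors, is a subbundle of $T_{X'}(-\log E')$.
\end{enumerate}
\end{thm}

The assertion about the centers follows from their admissibility in part (2) of the cited theorem.

\begin{proof}[Proof of Main theorem \ref{main:alg}]
Apply Theorem \ref{thm:abtw} over $\RR$ to $X_J$, the divisor $\{t_1\cdots t_n=0\}$, the ideal $(h)$ and the span of the $\theta_i$. This span is a subbundle because $\theta_i(t_j)/t_j=\delta_{ij}$ for $i,j\in J$. The divisor $E'$ is the preimage of $\Delta$, and $X'\to X_J$ is an isomorphism over the complement of $\Delta$.

We pass to real points. A weighted blow-up whose center has local coordinates $x_1,\dots,x_b$ and weights $\omega_1,\dots,\omega_b$ has the \'etale charts
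\[
x_i=\pm y^{\omega_i},\qquad x_l=y^{\omega_l}x_l'\quad(l\le b,\ l\ne i).
\]
A real point off the center lifts to a real point with all $|x'_l|\le1$: choose $i$ maximizing $|x_i|^{1/\omega_i}$, and choose the sign of $x_i$. By induction along the sequence, there are finitely many smooth varieties over $\RR$, \'etale over $X'$, and compact sets of their real points whose images cover $K_1\setminus\Delta$.

Near a point of one of these compact sets, take Nash coordinates $(y,z)$ centered at the point, with $E'=\{y_1\cdots y_k=0\}$. Take a local basis $(\xi_i)$ of $\calF'$. The functions $G_{ij}=\xi_i(t_j)/t_j$ for $j\in J$ are regular, and $d\pi(\xi_i)=\sum_j G_{ij}\theta_j$. The regular functions $t_j$, $h$ and $\det G$ have no zeros, real or complex, off $E'$. Hence each is a unit times a monomial in $y$. Rescaling a small neighborhood to $U$ gives a chart, and by compactness finitely many of these form an atlas.

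It remains to see that an atlas can be found in finite time. Fix the number of charts, their integer data, and the shape of the formulas defining their maps. Definition \ref{dfn:chart} is then a first-order condition on the coefficients of those formulas. By Tarski's theorem this condition is decidable, and if it has a real solution, it has a real algebraic one. Thus an enumeration of candidates finds an atlas. Quantifier elimination then produces the sets $S$.
\end{proof}

From now on we use only the properties listed in Definition \ref{dfn:chart}.

\subsection{case of general polynomial}

Fix $f$, and write $L=L_f$ and $V=V_f$. Fix $J$ and $P$ with $V(P)=V$, and a chart of the atlas of $X_J$. Put
\[
Y=\{q\in U\setminus E\mid\pi(q)\in L\times\{P\}\}.
\]
This is a semialgebraic closed submanifold of $U\setminus E$. In the coordinates $(\log|y|,z)$, its tangent space at $q$ is $\calF_q$. We write $\Log y=(-\log|y_l|)_l$. Implied constants may depend on $f$, $s$ and the atlas.

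\subsubsection{orders of vanishing realized on a chart}

The first lemma says that the leading coefficients of a curve determine its leaf.

\begin{lmm}\label{lmm:lead}
Let $q(\tau)$ be a $C^1$ curve in $U\setminus E$ that is tangent to $\calF$ and tends to $p\in U$ as $\tau\to\infty$. Suppose that $e^{\tau x}y(q(\tau))\to\hat y\in(\RR^*)^k$, where $x\in\RR^{I(p)}_{>0}$. Then $Bx\in V(P(p))$, and $\pi(q(\tau))$ lies in the leaf through $(\hat t(p,\hat y),P(p))$.
\end{lmm}

\begin{proof}
The image curve lies in one leaf, which by continuity has the form $t^\circ e^{V'}\times\{P(p)\}$ with $V'=V(P(p))$. Its $t$-component satisfies $e^{\tau Bx}t(\tau)\to\hat t(p,\hat y)$. Taking logarithms and dividing by $\tau$ gives $Bx\in V'$. Therefore $e^{\tau Bx}t(\tau)$ stays in $t^\circ e^{V'}$. This set is closed in $(\RR^*)^n$, so it contains the limit.
\end{proof}

The next lemma produces such curves by the classical Lyapunov--Perron method.

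\begin{lmm}\label{lmm:perron}
Let $p\in U$ and $I=I(p)$. Suppose that $(x,0)\in\calF_p$ with $x\in\RR^I_{>0}$, and let $\hat y$ be a leading vector at $p$. There are $\gamma,\tau_0,C>0$ and curves tangent to $\calF$,
\[
q_\eta(\tau)=\bigl(\hat y\,e^{\eta-\tau x+\phi_\eta(\tau)},\ z(p)+\chi_\eta(\tau)\bigr)\qquad(\tau\ge\tau_0,\ \eta\in\RR^I,\ |\eta|\le1),
\]
such that $\psi_\eta=(\phi_\eta,\chi_\eta)$ satisfies
\[
|\psi_\eta(\tau)|\le e^{-\gamma\tau},\qquad|\psi_\eta(\tau)-\psi_{\eta'}(\tau)|\le C|\eta-\eta'|e^{-\gamma\tau}.
\]
\end{lmm}

\begin{proof}
If $I=\varnothing$, take the constant curve. Otherwise let $\xi$ be the constant linear combination of the $\xi_i$ with $\xi(p)=-(x,0)$. Put $\epsilon=(\hat y_le^{\eta_l-\tau x_l})_{l\in I}$. The point $q_\eta$ is a smooth function of $(\epsilon,\psi)$, equal to $p$ at $(0,0)$. It follows the flow of $\xi$ exactly when
\[
\dot\psi=\xi(q_\eta)-\xi(p)=\Lambda\psi+R(\epsilon,\psi).
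\]
Here $\Lambda$ is a constant matrix. Since $\xi$ is $C^2$, near $(0,0)$ we have
\[
|R|\lesssim|\epsilon|+|\psi|^2,\qquad|\partial_\psi R|\lesssim|\epsilon|+|\psi|,\qquad|\partial_\epsilon R|\lesssim1 .
\]

Let $\Pi_-$ be the spectral projection of $\Lambda$ for the eigenvalues with negative real part, and put $\Pi_+=1-\Pi_-$. Choose $\gamma>0$ smaller than the absolute values of those real parts, and smaller than $x_{\min}=\min_{l\in I}x_l$. Consider continuous functions on $[\tau_0,\infty)$ with the norm $\sup e^{\gamma\tau}|b(\tau)|$. The operator
\[
(\Gamma b)(\tau)=\int_{\tau_0}^\tau e^{(\tau-\tau')\Lambda}\Pi_-b(\tau')\,d\tau'-\int_\tau^\infty e^{(\tau-\tau')\Lambda}\Pi_+b(\tau')\,d\tau'
\]
is a right inverse of $d/d\tau-\Lambda$, and its norm is bounded independently of $\tau_0$.

On the unit ball, the map $\psi\mapsto\Gamma R(\epsilon,\psi)$ has values of norm $O(e^{-(x_{\min}-\gamma)\tau_0}+e^{-\gamma\tau_0})$ and Lipschitz constant $O(e^{-\gamma\tau_0})$. It is also Lipschitz in $\eta$. For large $\tau_0$ it is therefore a uniform contraction of the unit ball, and its fixed point has the stated properties.
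\end{proof}

We also need a standard fact about logarithmic limit sets, which go back to Bergman \cite{Bergman}. We include a proof of the form used here.

\begin{lmm}\label{lmm:amoeba}
Let $a<3$ and $Y\cap K_a\ne\varnothing$. The set $\Log y(Y\cap K_a)$ is at finite Hausdorff distance from a finite union $\Sigma_a$ of closed polyhedral cones. For each of these cones there is an analytic arc $\alpha:[0,1]\to K_a$, with $\alpha((0,1])\subset Y$, such that the cone lies in $\RR^{I(\alpha(0))}_{\ge0}$.
\end{lmm}

\begin{proof}
The closure $Q$ of $Y\cap K_a$ is compact and semialgebraic, and $Q\setminus E=Y\cap K_a$. By the uniformization theorem \cite{BM}, $Q$ is the image of a compact real analytic manifold under an analytic map. Discard the components that map into $E$, and resolve the singularities of $y_1\cdots y_k$ on the others. Then $Y\cap K_a$ is covered by the images of finitely many analytic maps $\Phi:[-1,1]^b\to Q$ such that each $y_l\circ\Phi(\omega)$ is a unit times a monomial in $\omega$.

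Let $\Omega$ be the $k\times b$ matrix of exponents of these monomials. Off $\Phi^{-1}(E)$ we have $\Log y\circ\Phi=\Omega\Log\omega+O(1)$, where variables that occur in no monomial are ignored. Take the cones $\Omega\RR^b_{\ge0}$ and the arcs $\alpha(\omega_0)=\Phi(\omega_0,\dots,\omega_0)$.
\end{proof}

\begin{prp}\label{prp:orders}
\begin{enumerate}
\item The set $\Log y(Y\cap K_1)$ lies within bounded distance of the union of the orthants $\RR^I_{\ge0}$ for which $T_I$ is active.
\item Let $p\in K_1$ be accessible, with $I(p)=I$ and $P(p)=P$. Suppose that $\hat t(p,\hat y)\in L$ for a leading vector $\hat y$. Then the whole cone $\{x\in\RR^I_{\ge0}\mid Bx\in V\}$ lies within bounded distance of $\Log y(Y\cap K_{3/2})$.
\end{enumerate}
\end{prp}

\begin{proof}
(1) Take an arc from Lemma \ref{lmm:amoeba} with $a=1$, and put $p=\alpha(0)$. Let $x_l$ and $\hat y_l$ be the order and the leading coefficient of $y_l\circ\alpha$ at $0$. In the coordinates $(\log|y|,z)$, the velocity of $\alpha(e^{-\tau})$ lies in $\calF$ and tends to $-(x,0)$. Since $\calF_q$ depends continuously on $q$, the point $p$ is accessible. Lemma \ref{lmm:lead} gives $\hat t(p,\hat y)\in L$. Thus $T_{I(p)}$ is active.

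(2) Put $H=\{x\in\RR^I\mid Bx\in V\}$. Choose $x^\circ\in\RR^I_{>0}$ with $(x^\circ,0)\in\calF_p$, and take the curves $q_\eta$ of Lemma \ref{lmm:perron}. By Lemma \ref{lmm:lead}, $x^\circ\in H$. For $\eta\in H$ we have
\[
\hat t(p,\hat ye^\eta)=\hat t(p,\hat y)e^{B\eta}\in L,
\]
so the same lemma shows that $q_\eta$ lies in $Y$.

Fix a unit vector $\eta\in H$. For each $\tau$, the Lipschitz path $b\mapsto q_{b\eta}(\tau)$, $0\le b\le1$, lies in $Y$. At a point of differentiability, its velocity in the coordinates $(\log|y|,z)$ belongs to $\calF$ and equals $(\eta,0)+O(e^{-\gamma\tau})$. The whole path tends to $p$ as $\tau\to\infty$. Hence
\[
H\times\{0\}\subset\calF_p .
\]

We may now apply Lemma \ref{lmm:perron} to any $x\in H\cap\RR^I_{>0}$. By Lemma \ref{lmm:lead}, the resulting curve $q_0$ lies in $Y$. It tends to $p$, and $\Log y=\tau x+O(1)$ along it. Since $\Sigma_{3/2}$ is a union of finitely many closed cones, it contains $x$. The set $H\cap\RR^I_{>0}$ contains $x^\circ$, so it is dense in $H\cap\RR^I_{\ge0}$. The latter cone therefore lies in $\Sigma_{3/2}$, and Lemma \ref{lmm:amoeba} finishes the proof.
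\end{proof}

\subsubsection{volume on a chart}

Consider the semialgebraic set
\[
M=\bigl\{(w,q)\in(\RR^*)^d\times(U\setminus E)\bigm|\pi(q)=((c_jw^{a_j})_j,P)\bigr\}.
\]
It is a closed submanifold, and the projection $\mathrm{pr}:M\to(\RR^*)^d$ is a local diffeomorphism. On each orthant, we measure distances and $d$-dimensional volume in the Euclidean coordinates $(\log|w|,\log|y|,z)$. Put
\[
\ell_\sigma(v,x)=s\cdot v+\kappa\cdot x-\sigma N\cdot x .
\]
All estimates below are uniform for $\sigma$ in a bounded interval.

\begin{lmm}\label{lmm:vol}
\begin{enumerate}
\item For a Borel set $M'\subset M\cap\{q\in K_2\}$,
\[
\int_{\mathrm{pr}(M')}|f|^{-\sigma}|g|\,dw\asymp\int_{M'}e^{-\ell_\sigma(\Log w,\Log y)}\,d\mathrm{vol}.
\]
\item The volume of $M$ in a unit ball is bounded above by a constant.
\item A ball of radius $1/4$ centered at $(w,q)\in M$ with $q\in K_{3/2}$ lies over $K_2$. The volume of $M$ in it is bounded below by a positive constant.
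\end{enumerate}
\end{lmm}

\begin{proof}
Choose $b_j\in\RR^d$ with $A^\top b_j=\nu_j$ for $j\in J$, and a basis $b'_1,\dots,b'_{d-r}$ of $\ker A^\top$. Together these form a basis of $\RR^d$. The tangent space of $M$ has the basis
\begin{equation}\label{eq:frame}
\Bigl(\sum_{j\in J}G_{ij}(q)b_j,\ \xi_i(q)\Bigr)\quad(i\in J),\qquad(b'_l,0)\quad(1\le l\le d-r).
\end{equation}
These vectors are $C^1$ functions of $q$ on all of $U$, and they remain linearly independent on $E$. Hence their Gram determinant is comparable to $1$ on $K_2$.

(1) The first components of \eqref{eq:frame} have determinant equal to a nonzero constant times $\det G$. Thus $dw/|w_1\cdots w_d|$ pulls back to a measure comparable to $|y^\kappa|\,d\mathrm{vol}$. Also $|f|\asymp|y^N|$. The fibers of $\mathrm{pr}$ are discrete and form a semialgebraic family, so their cardinalities are bounded. The change of variables formula gives the claim.

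(2) The volume element is at most the sum of the absolute Jacobians of the projections to the coordinate $d$-planes. On a fixed orthant, these projections have the same fibers as in the coordinates $(w,y,z)$. The number of isolated points in a fiber is therefore bounded. The area formula gives the claim.

(3) The first assertion holds because $\frac32e^{1/4}<2$ and $\frac32+\frac14<2$. On $K_2$, the point $q$ is a Lipschitz function of $(\log|y|,z)$, and by \eqref{eq:frame} so is the tangent space of $M$. Hence, within a ball of uniform radius, the orthogonal projection of $M$ to the tangent space at the center is a local diffeomorphism whose inverse derivative has norm at most $2$. Since $M$ is closed, radial segments of a uniform length lift to $M$. The image thus contains a disc of uniform radius.
\end{proof}

\subsubsection{RLCT of general polynomial}

\begin{proof}[Proof of Main theorem \ref{main:rlct}]
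For a template $T=T_I$ put
\[
C_T=\{(v,x)\in\RR^d_{\ge0}\times\RR^I_{\ge0}\mid A^\top v=Bx\},\qquad Z_T(\sigma)=\int_{C_T}e^{-\ell_\sigma}.
\]
The measure is Lebesgue measure on the span of $C_T$, or a unit mass if $C_T=\{0\}$. If $C'_T$ is a maximal $1$-separated subset of $C_T$, then $Z_T(\sigma)\asymp\sum_{C'_T}e^{-\ell_\sigma}$. We claim that
\begin{equation}\label{eq:compare}
Z(\sigma)\asymp\sum_{T\text{ active}}Z_T(\sigma).
\end{equation}
Multiplying $f$ by a positive constant changes neither this claim nor the set of active templates.

\emph{Upper estimate.} Scale $f$ so that every term has absolute value at most $1$ on $W$. Choose $J$ and $P$ with $V(P)=V$ and $|P_{ij}|\le1$. Every $w\in W\cap(\RR^*)^d$ with $f(w)\ne0$ then lifts, in some chart, to a point $(w,q)\in M$ with $q\in K_1$. At this point
\[
\Log w\ge-O(1),\qquad A^\top\Log w=B\Log y+O(1).
\]
By Proposition \ref{prp:orders}(1), $\Log y$ is within $O(1)$ of $\RR^I_{\ge0}$ for some active $T=T_I$.

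Hoffman's bound \cite{Hoffman} states that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. So $(\Log w,\Log y)$ is within $O(1)$ of $C_T$, and hence of a point of $C'_T$. By Lemma \ref{lmm:vol}(2), the part of $M$ assigned in this way to one point of $C'_T$ has bounded volume. Lemma \ref{lmm:vol}(1) gives the upper estimate.

\emph{Lower estimate.} Let $T$ be any active template. Use its chart, and scale $f$ so that activity is witnessed with $\rho=1$. Let $(v,x)\in C_T$. Proposition \ref{prp:orders}(2) gives $q\in Y\cap K_{3/2}$ with $\Log y(q)=x+O(1)$. Choose $w$ with $(w,q)\in M$. Then
\[
A^\top\Log w=Bx+O(1)=A^\top v+O(1).
\]
Adding an element of $\ker A^\top$ to $\Log w$, with the signs of $w$ fixed, keeps the point in $M$. We may therefore assume $\Log w=v+O(1)$.

Do this for every point of $C'_T$, and take the balls of Lemma \ref{lmm:vol}(3). They have bounded overlap. Since $v\ge0$, they project into one fixed cube, which $W$ contains. Lemma \ref{lmm:vol}(1) gives $Z_T(\sigma)\lesssim Z(\sigma)$. This proves \eqref{eq:compare}.

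\emph{The poles.} Let $T$ be active. Since $Z(0)<\infty$, we have $Z_T(0)<\infty$, so $\ell_0>0$ on $C_T\setminus\{0\}$. Thus the feasible set of \eqref{eq:lp} is bounded.

Triangulate $C_T$. The integral over a maximal simplicial cone is a positive constant times $\prod\ell_\sigma(\omega)^{-1}$, where $\omega$ runs over its generators, provided all the factors are positive. Otherwise it is infinite. Hence $Z_T(\sigma)<\infty$ exactly when $\sigma\beta_T<1$.

Suppose $\beta_T>0$. The order of growth at $\sigma=1/\beta_T$ is the largest number of generators of one simplicial cone that lie in the face $C_T\cap\{\ell_{1/\beta_T}=0\}$. This number is the dimension of the face. The section of the face by $\ell_0=1$ is the optimal set of \eqref{eq:lp}, so the order is $1+\delta_T$. All summands of \eqref{eq:compare} are positive, and both formulas follow.

\emph{A small cube.} Let $W=[-\varepsilon,\varepsilon]^d$ with $\varepsilon\le1$. In the upper estimate, the distance bound can be chosen independently of $\varepsilon$, while every entry of $\Log w$ is at least $\log(1/\varepsilon)$. For small $\varepsilon$, only cones containing a point with $v>0$ can occur. Conversely, translate such a cone by a large multiple of that point. The translate lies in $C_T$, and the corresponding balls project into $W$. The integral over the translate is comparable to $Z_T(\sigma)$. So \eqref{eq:compare} holds with the sum restricted to these templates.
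\end{proof}

\subsection{case of sop polynomial}

\subsubsection{order of real zeros}

A polynomial with $n$ terms may vanish to order $n-1$ on $(\RR^*)^d$, as $(1-w)^{n-1}$ does. For sop polynomials this bound can be halved. The first lemma is a known fact of Cayley--Bacharach type; compare \cite{BCD}.

\begin{lmm}\label{lmm:cb}
Let $a_1,\dots,a_n\in\RR^d$ be distinct, $n\ge1$, and let $u_j\ne0$. Suppose that $\sum_ju_jQ(a_j)=0$ for every polynomial $Q$ of degree less than $\mu$. Then $n\ge\mu+1$. If the points are not collinear, then $n\ge2\mu$.
\end{lmm}

\begin{proof}
A suitable product of $n-1$ affine functions vanishes at all the points except one, so $n-1\ge\mu$.

We prove the second assertion by induction on $\mu$, the case $\mu\le1$ being clear. Take a line containing the largest number $b\ge2$ of the points. Take an affine function $Q_0$ that vanishes on this line and at none of the other points. The other $n-b$ points, with weights $u_jQ_0(a_j)$, satisfy the hypothesis for $\mu-1$. If they are not collinear, then $n-b\ge2\mu-2$. If they are collinear, then $b\ge n-b\ge\mu$. In both cases $n\ge2\mu$.
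\end{proof}

\begin{prp}\label{prp:order}
A sop polynomial with $n$ terms vanishes to order at most $n/2$ at every point of $(\RR^*)^d$.
\end{prp}

\begin{proof}
Let the order at $w$ be $\mu\ge1$. Differentiating $f(we^\eta)=\sum_jw^{a_j}e^{a_j\cdot\eta}$ at $\eta=0$ gives the hypothesis of Lemma \ref{lmm:cb}. We may therefore assume that the exponents are collinear.

Then $f=w^a\varphi(w^b)$, where $b\in\ZZ^d$ is primitive and $\varphi$ is a univariate sop polynomial with $n$ terms and $\varphi(0)=1$. The number $\alpha=w^b$ is a root of $\varphi$ of multiplicity $\mu$. It is a negative algebraic integer. There are three cases.
\begin{enumerate}
\item Suppose $\alpha=-1$. Then $(1+X)^\mu$ divides $\varphi$ in $\ZZ[X]$, so $2^\mu$ divides $\varphi(1)=n$. Hence $n\ge2\mu$.
\item Suppose $\alpha\ne-1$ and $\alpha$ is conjugate to $1/\alpha$. Then $\varphi$ has two distinct negative roots of multiplicity $\mu$. Descartes' rule of signs gives $2\mu\le n-1$.
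\item Suppose $\alpha$ is not conjugate to $1/\alpha$. By Smyth's theorem \cite{Smyth}, the Mahler measure of such a nonzero algebraic integer is at least $\vartheta=1.3247\ldots$, the real root of $X^3-X-1$. So the measure of $\varphi$ is at least $\vartheta^\mu$. By Landau's inequality it is at most $\sqrt n$. Hence $n\ge\vartheta^{2\mu}>(7/4)^\mu>2\mu-1$. The last inequality holds for $\mu=1,2$ and then by induction.\qedhere
\end{enumerate}
\end{proof}

\subsubsection{RLCT of sop polynomial}

The passage from orders of zeros to integrability follows the idea of Greenblatt \cite[Theorem 1.2]{Greenblatt}. We give an argument that covers the weight $g$ and the whole of $W$.

\begin{proof}[Proof of Main theorem \ref{main:sop}]
Put $f^*(w)=\max_j|w^{a_j}|$. The integral of $(f^*)^{-\sigma}|g|$ over a cube centered at the origin is comparable to
\[
\int_{\RR^d_{\ge0}}\exp\bigl(\sigma\min_ja_j\cdot v-s\cdot v\bigr)\,dv,
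\]
which is finite exactly when $\sigma<\smplx$. Since $f\le nf^*$, this recovers $\lambda\le\smplx$.

Let $\mathcal K$ be the closure of the set of vectors $(w^{a_j}/f^*(w))_j$ with $w\in(\RR^*)^d$. It is compact. For $u\in\mathcal K$, the function $F_u(\eta)=\sum_ju_je^{a_j\cdot\eta}$ is a limit of functions $f(we^\eta)/f^*(w)$, so it is non-negative.

Let $I\neq\varnothing$ be the support of $u$. The set $\{(\rho w^{a_j})_{j\in I}\mid\rho>0,\ w\in(\RR^*)^d\}$ is closed in $(\RR^*)^I$, because in logarithmic coordinates it is a linear subspace on each orthant that it meets. Hence $F_u(\eta)=\rho f_I(we^\eta)$ for some $\rho$ and $w$, where $f_I=\sum_{j\in I}w^{a_j}$. The order of $F_u$ at $0$ is even, and it is at most $|I|/2$ by Proposition \ref{prp:order}. So it is at most $\mu_n=2\lfloor n/4\rfloor$.

Suppose $\sigma\mu_n<1$. Some directional derivative of $F_u$, of order $\mu\le\mu_n$, is nonzero at $0$. It stays bounded away from zero for small $\eta$ and nearby $u$. For $\mu\ge1$ we use the sublevel estimate \cite{CCW}: if $|\varphi^{(\mu)}|\ge c$ on an interval, then $\{|\varphi|\le\varepsilon\}$ has length at most $C_\mu(\varepsilon/c)^{1/\mu}$. By Fubini's theorem, the integral of $F_u^{-\sigma}$ near $0$ is bounded, locally uniformly in $u$. For $\mu=0$ this is immediate.

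By compactness, there is a ball $\mathbb B$ about $0$ such that
\[
\int_{\mathbb B}f(we^\eta)^{-\sigma}d\eta\lesssim f^*(w)^{-\sigma}\qquad(w\in(\RR^*)^d).
\]
Substitute $we^\eta$ for $w$ in $Z(\sigma)$ and average over $\mathbb B$. This bounds $Z(\sigma)$ by a constant times the integral of $(f^*)^{-\sigma}|g|$ over a larger cube. Thus $Z(\sigma)<\infty$ whenever $\sigma\mu_n<1$ and $\sigma<\smplx$.
\end{proof}

\section{Application and discussion of main theorem}

\subsection{dependence on the exponents}

\begin{cor}
Fix $n$, and let $f$ have $n$ distinct exponents.
\begin{enumerate}
\item There is a finite set of rational functions over $\QQ$, depending only on $n$, such that every finite $\lambda$ is the value of one of them at the entries of at most $n+1$ rows of $[A\ s]$.
\item For rational $s$, a set of at most $|\calT_n|$ numbers containing $1/\lambda$ can be computed in time polynomial in $d$, $\log\deg f$ and the bit length of $s$. It does not depend on the coefficients.
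\item If the coefficients are also rational, $\lambda$ and $m$ can be computed in time polynomial in $d$, $\deg f$ and the bit lengths of $s$ and the $c_j$.
\end{enumerate}
\end{cor}

\begin{proof}
An optimal vertex of \eqref{eq:lp} has at most $n+1$ nonzero coordinates, so Cramer's rule gives (1). For (2), solve all the LPPs.

For (3), the numbers $\beta_T$ and $\delta_T$ are found by linear programming, and it remains to decide activity. The sign patterns occurring in $L_f$ are found by linear algebra modulo $2$. Within them, $L_f$ is given by $\prod_j|t_j/c_j|^{b_j}=1$, where $b$ runs over a basis of $\ker A$. This basis can be taken integral with entries $O_n((\deg f)^n)$. Activity is thus an existential sentence over $\RR$ with a fixed number of variables and polynomially bounded degrees and bit lengths. Such sentences are decidable in polynomial time \cite{Renegar}.
\end{proof}

The formula also controls families whose degree tends to infinity.

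\begin{cor}
Fix $d$, $s$ and the $c_j$. Let $f_k$ be nonconstant polynomials \eqref{eq:f} whose exponents are given by polynomials in $\ZZ[k]$. For all large $k$ of a given parity, $1/\lambda(f_k)$ is given by one rational function of $k$. If it is nonzero, the multiplicity is eventually constant on that parity class.
\end{cor}

\begin{proof}
For fixed parity, $L_{f_k}$ is a union of sets $te^{V_{f_k}}$ over a fixed finite set of points $t$. This description makes sense for real $k$. The set of $k$ for which a template is active is then definable in the real exponential field. By Wilkie's theorem \cite{Wilkie}, it is a finite union of points and intervals. Hence the set of active templates is eventually constant.

The basic solutions of \eqref{eq:lp} are rational functions of $k$. Their feasibility, the ordering of their values, and the dimension of the affine span of the optimal ones are therefore eventually constant. Apply Main theorem \ref{main:rlct}.
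\end{proof}

\subsection{number of linear programming problems}

The single LPP of Theorem \ref{thm:hirose} cannot be replaced by a short list.

\begin{prp}
Let $n\ge3$. A finite list of templates for which \eqref{eq:main} holds for all $f$ and $s$ has at least $2^{\lfloor(n-3)/30\rfloor}$ members.
\end{prp}

\begin{proof}
Put $b=\lfloor(n-3)/30\rfloor$ and $X_i=w_i-1$ for $0\le i\le b$. For $\epsilon\in\{0,1\}^b$ consider
\[
f_\epsilon=X_b^2+\sum_{i=1}^bY_i^2,\qquad Y_i=X_i-X_{i-1}^2X_0^{\epsilon_i}.
\]
Each $Y_i^2$ has at most $3+12+15=30$ terms in $w$, so $f_\epsilon$ has at most $n$ terms. Its only real zero is $(1,\dots,1)$.

Define $k_0=1$ and $k_i=2k_{i-1}+\epsilon_i$. The functions $X_0,Y_1,\dots,Y_b$ are coordinates, and $X_b\equiv X_0^{k_b}$ modulo the $Y_i$. Near the zero we thus have $f_\epsilon\asymp X_0^{2k_b}+\sum_iY_i^2$. Hence $\lambda=b/2+1/(2k_b)$ for every $s$, and these $2^b$ values are distinct.

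Now let all $s_i$ tend to infinity. By Hoffman's bound, the value $\beta_T$ of an active template tends to
\[
\max\{N\cdot x\mid x\ge0,\ Bx=0,\ \kappa\cdot x\le1\},
\]
which depends only on $T$. By \eqref{eq:main}, each of the $2^b$ values of $1/\lambda$ is such a limit.
\end{proof}

\subsection{sop polynomial with four terms}

\begin{cor}
Let $f$ be a non-negative sop polynomial with four terms. If
\begin{equation}\label{eq:four}
f=w^a(1+w^{kb})(1+w^{lb})
\end{equation}
with $b\in\ZZ^d$ primitive and $0<k<l$ odd, then $\lambda=\min\{\smplx,1/2\}$. Otherwise $\lambda=\smplx$.
\end{cor}

\begin{proof}
The polynomial \eqref{eq:four} vanishes to order two along the nonempty smooth hypersurface $w^b=-1$, so $\lambda\le1/2$. Main theorem \ref{main:sop} gives the first assertion.

If $f$ has no zero in $(\RR^*)^d$, every $F_u$ in the proof of that theorem has order $0$. This holds by assumption when $|I|=4$, and by parity when $|I|\le3$. The same proof then gives $\lambda=\smplx$. It remains to show that a zero $w\in(\RR^*)^d$ forces \eqref{eq:four}.

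A term at a vertex of the Newton polytope dominates the others somewhere in each orthant, so it is positive on $(\RR^*)^d$. There are at least two vertices, and no term exceeds the largest vertex term in absolute value. Hence two terms are negative at $w$, and there are exactly two vertices. It follows that $f=w^a\varphi(w^b)$, where
\[
\varphi=1+X^k+X^l+X^p,\qquad0<k<l<p,
\]
with $k,l$ odd and $p$ even. Since $f\ge0$, the root $w^b=-\rho$ is multiple. Therefore
\[
1+\rho^p=\rho^k+\rho^l,\qquad p\rho^p=k\rho^k+l\rho^l .
\]
So the pairs $(1,\rho^p)$ and $(\rho^k,\rho^l)$ have the same sum, and the same sum of values of $X\log X$. If $\rho\ne1$, the second pair lies strictly between the members of the first, which contradicts strict convexity. Thus $\rho=1$ and $p=k+l$.
\end{proof}

The constant $2\lfloor n/4\rfloor$ is optimal for $4\le n\le7$. Indeed, for $g=1$, the polynomial
\[
(1+w_1)(1+w_1^3)+w_2^{2k}+\dots+w_{n-3}^{2k}
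\]
has $\smplx=\infty$ and $\lambda=1/2+(n-4)/(2k)$, which tends to $1/2$.

\section{Conclusions}

The results of this paper are as follows.
\begin{itemize}
\item For each $n$, one computable finite list of LPPs gives the exact RLCT and multiplicity of every real polynomial with $n$ terms, both on a large domain and at the origin.
\item For fixed $n$, the RLCT is given by finitely many rational expressions in the exponents and weights. The list of LPPs must grow at least exponentially with $n$.
\item For non-negative sop polynomials, the simplex upper bound has an explicit converse. It is exact for $n\le3$, and its failures for $n=4$ are classified.
\end{itemize}
We have not bounded the running time of Algorithm \ref{alg} or the length of $\calT_n$ from above. We also do not claim that the constant $2\lfloor n/4\rfloor$ is optimal for $n\ge8$.

\end{document}
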